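\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{{\rm tr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Exact Independent Component Analysis\\ under Arbitrarily Heavy Additive Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust methods for independent component analysis (ICA) keep the bias caused by outliers small, but do not remove it. We show that the bias can be removed when the outliers are added to the signal independently, whatever their distribution and for every contamination fraction below one. The source distributions are unknown. Within a class of sources that contains all bounded and all infinitely divisible laws, the mixing matrix is identifiable if and only if no source has an atom and at most one source is a Gaussian variable plus outliers. A minimum divergence estimator is then consistent. For $p$ sources with polynomially decaying characteristic functions and $n$ observations, it recovers a source with decay exponent $\beta$ at the rate $(p\ln n/n)^{1/(2\beta-1)}$. The exponent of $n$ is optimal. When the contamination fraction is a small constant, a weighted gradient method reaches any prescribed accuracy in polynomial time.
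\end{abstract}

\section{Introduction}

Let the observed signal $X\in\R^p$, $p\ge2$, be generated by
\begin{equation}
X=AS+\mu+N,\qquad P(N=0)>0, \label{model}
\end{equation}
where $A=[a_1,\dots,a_p]$ is a nonsingular mixing matrix, $\mu$ is a shift, the sources $S_1,\dots,S_p$ are mutually independent, and $N$ is independent of $S$. The case $N\equiv0$ is ordinary ICA. In general, a fraction $\varepsilon=P(N\ne0)<1$ of the observations is displaced by outliers. Nothing is assumed about their size, direction or distribution, and $\varepsilon$ may be $0.99$. The aim is to recover $A$, up to the order and scale of its columns, without knowing the law of $S$ or of $N$.

When $N\equiv0$, the Darmois--Skitovich theorem shows that nonconstant sources can be separated exactly when at most one is Gaussian (Comon, 1994; Eriksson and Koivunen, 2004). One approach to outliers is to \textit{downweight them}. Mihoko and Eguchi (2002) did so with the $\beta$-divergence. Chen, Hung, Komori, Huang and Eguchi (2012) used the $\gamma$-divergence because of its super robustness, that is, its small bias under heavy contamination (Fujisawa and Eguchi, 2008). The simulated outliers of Chen et al.\ are independent additive displacements, as in (\ref{model}). Their consistency theory, however, concerns uncontaminated data.

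A second approach allows an \textit{arbitrary replacement} of observations. Lai, Rao and Vempala (2016) and Kothari and Steurer (2017) gave polynomial-time methods for ICA in that setting, and Jia, Kothari and Vempala (2023) obtained the optimal error for uniform sources. These results need a small $\varepsilon$, and their error bounds do not vanish as $n\to\infty$. Under arbitrary replacement this cannot be avoided.

A third approach gives \textit{structure to the noise}. It may be Gaussian (Belkin, Rademacher and Voss, 2013), or it may split into two known independent blocks when the sources have light tails (Gassiat, Le Corff and Leh\'ericy, 2022). Noise with an atom at zero is known as mean-shift contamination. It permits consistent estimation of a location parameter when $\varepsilon<1/2$ and the clean law is Gaussian or otherwise known (Kotekal and Gao, 2025; Diakonikolas et al., 2025, 2026; Kalavasis et al., 2026). In regression, outliers that are oblivious to the design can even form a majority (d'Orsi, Novikov and Steurer, 2021). In (\ref{model}), by contrast, both factors of the convolution are unknown and nonparametric.

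Our main result, Theorem~\ref{thm.id}, is an analogue of the Darmois--Skitovich criterion for model~(\ref{model}). The criterion does not involve $\varepsilon$ or the law of the outliers. It shows, for instance, that the uniform and Student sources used by Chen et al.\ can be separated with zero asymptotic bias at every contamination level below one. Theorems~\ref{thm.rate} and~\ref{thm.lower} determine the optimal exponent of convergence for sources with a singularity in their density, and Theorem~\ref{thm.alg} gives a polynomial-time method. We know of no earlier result that recovers $A$ exactly, with unknown sources, under a fixed fraction of additive outliers of arbitrary law.

We use the following notation. The characteristic function of $S_j$ is $\varphi_j$, and that of another variable $Y$ is $\varphi_Y$. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, $\|\cdot\|$ is the operator norm, and $e_j$ is the $j$-th unit vector. A set $E\subset\R$ has \textit{density zero} if $|E\cap[-R,R]|/R\to0$ as $R\to\infty$, and \textit{positive lower density} if the lower limit of this ratio is positive. We write $\Delta_yf(s)=f(s+y)-f(s)$. Positive constants $c,C$ may change from line to line.

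Section~2 introduces the estimator, and Section~3 treats identifiability, consistency and rates. The algorithm is described in Section~4, and Section~5 lists what remains open. Proofs are collected in the Appendix.

\section{Minimum divergence estimation under additive outliers}

\subsection{$\gamma$-divergence}

We first explain why downweighting leaves a bias. Take $p=2$, $A=I_2$, $\mu=0$ and identically distributed sources with $\varphi_1\ne0$ almost everywhere. Let $N=(x_1,x_2)^\top$ with probability $\varepsilon>0$, and suppose that no prewhitening error is made. Let $f>0$ be a smooth working density with score $\phi=(\ln f)'$, such that $sf^\gamma(s)$ and $f^\gamma(s)\phi(s)$ are bounded and integrable.

At the true matrix, the population estimating equation of $\gamma$-ICA (Chen et al., 2012, Proposition~1) reads
\[
m(x_1)d(x_2)-d(x_1)m(x_2)=0,
\]
where $m(x)=E[(S_1+x)f^\gamma(S_1+x)]$ and $d(x)=E[(f^\gamma\phi)(S_1+x)]$. If it holds for all $(x_1,x_2)$, then $d$ is a multiple of $m$. Taking Fourier transforms shows that $\phi$ is linear, so $f$ is Gaussian. For every other $f$, some outlier makes the true matrix nonstationary.

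\subsection{Slab divergence}

Instead of suppressing the outliers, we fit them together with the sources. A \textit{representation} of a law on $\R^p$ is a quadruple $(A,S,\mu,N)$ that generates it through (\ref{model}). Unless stated otherwise, the sources of a representation are unrestricted; they may lack moments or be constant.

A slab is a set $H=\{x:w^\top x\in I\}$, where $I$ is an interval, possibly unbounded. Define the affine invariant metric
\[
\D(P,Q)=\sup_{H}\big|\sqrt{P(H)}-\sqrt{Q(H)}\big|.
\]
The square root makes $\D$ sensitive to thin slabs. Let $P_n$ be the empirical law of $n\ge2$ independent observations from $P$. Slabs have Vapnik--Chervonenkis dimension $O(p)$. The relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem~5.1) therefore give, with probability at least $1-n^{-2}$,
\begin{equation}
\D(P_n,P)\le C\sqrt{p\ln n/n}.\label{vc}
\end{equation}

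Given a class $\M$ of representations, choose a member whose law $\hat P$ minimizes $\D(P_n,\cdot)$ over $\M$ to within $1/n$. Its mixing matrix is our estimator $\hat A$. This is a minimum distance estimator in the sense of Donoho and Liu (1988). It needs neither prewhitening nor a working density. If the truth belongs to $\M$, then
\begin{equation}
\D(\hat P,P)\le2\D(P_n,P)+1/n.\label{basic}
\end{equation}
The accuracy with which the $j$-th source is separated is measured by
\[
\pi_j(\hat A,A)=\min_k\ \sin\angle\big(\mbox{$k$-th row of }\hat A^{-1}A,\ e_j\big).
\]
All the $\pi_j$ vanish exactly when $\hat A$ equals $A$ up to the order and scale of its columns.

\section{Statistical properties}

\subsection{Identifiability}

We call $A$ \textit{identifiable} if, in every representation of the law of $X$, the mixing matrix equals $A$ up to the order and scale of its columns. The next result shows that only a source with Gaussian decay, possibly of variance zero, can be mixed differently in another representation.

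\begin{prop}\label{prop.main}
Assume model~(\ref{model}), and let every $\varphi_j$ be nonzero almost everywhere. Let $B$ be the mixing matrix of another representation of the same law. If $a_j$ is not proportional to a column of $B$, then there are $v\ge0$, $C<\infty$ and a set $E$ of positive lower density such that
\begin{equation}
vt^2-C|t|\le-\ln|\varphi_j(t)|\le vt^2+C,\qquad t\in E.\label{decay}
\end{equation}
If $a_j$ is the only such column, then $v=0$.
\end{prop}

The classical proof for $N\equiv0$ takes finite differences of $\ln\varphi_j$ (Kagan, Linnik and Rao, 1973). Here the equation contains the unknown term $\ln|\varphi_N|$, and for $\varepsilon\ge1/2$ the function $\varphi_N$ can vanish on large sets. The atom of $N$ nevertheless keeps $|\varphi_N|$ away from zero on most of a Bohr set, that is, a set of approximate periods. We solve the difference equation on that set up to a bounded error, using the stability theorem of Hyers (1941).

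To obtain an exact criterion, we impose a condition that separates off the Gaussian part of each source.
\begin{enumerate}
\item[(A)] $S_j$ is distributed as an independent sum $G_j+U_j$, where $G_j\sim N(0,\sigma_j^2)$ and $\sigma_j\ge0$. The function $\varphi_{U_j}$ is nonzero almost everywhere, and $\{t:|\varphi_{U_j}(t)|<e^{-\delta t^2}\}$ has density zero for every $\delta>0$.
\end{enumerate}
Condition~(A) is preserved by independent sums, and it holds in each of the following cases.
\begin{enumerate}\itemsep=0pt
\item[(i)] The source is bounded on at least one side. Take $\sigma_j=0$. Up to a unimodular factor, $\varphi_j$ is the boundary value of a bounded analytic function on a half-plane, so $\int\ln|\varphi_j(t)|(1+t^2)^{-1}dt>-\infty$.
\item[(ii)] The source is infinitely divisible. Take $G_j$ to be its Gaussian part and use the L\'evy--Khintchine formula.
\item[(iii)] The source is a centered normal scale mixture. Take $\sigma_j^2$ to be the essential infimum of the mixing variance.
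\end{enumerate}
If $U_j$ has an atom, then $S_j$ is itself a shifted Gaussian variable with additive outliers. We then call $S_j$ a \textit{contaminated Gaussian}.

\begin{thm}\label{thm.id}
Assume model~(\ref{model}), and let every source satisfy (A). Then, whatever the law of $N$, the matrix $A$ is identifiable if and only if no source has an atom and at most one source is a contaminated Gaussian.
\end{thm}

In particular, $A$ is identifiable for any combination of uniform, beta, gamma, Laplace, logistic, Student and Cauchy sources. One Gaussian source may be added.

\begin{rmk}
Some restriction on the zeros of $\varphi_j$ is needed. Let all components of $S$ and $T$ have characteristic function $(1-|t|)_+$, and let $A,B$ be any nonsingular matrices. Then $\varphi_{AS}$ and $\varphi_{BT}$ are supported in some cube $(-L,L)^p$. Let $N$ and $M$ take values in $(\pi/L)\mathbb Z^p$, with masses proportional to the densities of $BT$ and $AS$, respectively. Both have an atom at zero. By Poisson summation, $\varphi_N=\varphi_{BT}$ and $\varphi_M=\varphi_{AS}$ on the cube. Hence $AS+N$ and $BT+M$ have the same law.
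\end{rmk}

\subsection{Consistency}

For $\alpha>0$, let $\M(\alpha)$ consist of all representations with $P(N=0)\ge\alpha$. No further restriction is needed for consistency.

\begin{cor}\label{cor.cons}
Suppose that the truth belongs to $\M(\alpha)$ and that $A$ is identifiable. Then the estimator over $\M(\alpha)$ satisfies $\max_j\pi_j(\hat A,A)\to0$ almost surely.
\end{cor}

\subsection{Rate of convergence}

Separation is fast when the source densities have jumps, kinks or similar singularities. For $K\ge1$, consider the following condition.
\begin{enumerate}
\item[(B)] $S_j$ has mean zero, variance one and a density bounded by $K$. For some $\beta_j\in[1,K]$,
\[
\big|t^{\beta_j}\varphi_j(t)-\tau_j(t)\big|\le Kt^{-1/K}\quad(t\ge1),\qquad \tau_j(t)=\sum_{l=1}^mc_le^{ix_lt}.
\]
Here $1\le m\le K$, $K^{-1}\le|c_l|\le K$, $|x_l|\le K$, and the real numbers $x_l$ are at least $K^{-1}$ apart. All these parameters may depend on $j$.
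\end{enumerate}
For a suitable $K$, this covers the standardized uniform and exponential laws ($\beta_j=1$), the Laplace and triangular laws ($\beta_j=2$), and the gamma law with shape $\beta_j\ge1$. Let $\M(\alpha,K)$ be the members of $\M(\alpha)$ whose sources satisfy (B).

\begin{thm}\label{thm.rate}
Suppose that the truth belongs to $\M(\alpha,K)$. With probability at least $1-n^{-2}$, the estimator over $\M(\alpha,K)$ satisfies
\[
\pi_j(\hat A,A)\le C\Big(\frac{p\ln n}{n}\Big)^{1/(2\beta_j-1)},\qquad j=1,\dots,p,
\]
where $C$ depends only on $\alpha$ and $K$.
\end{thm}

Each source is thus recovered at its own rate, although the estimator does not know the exponents. Uniform sources are separated with error $O(p\ln n/n)$ even when most observations are contaminated. For Laplace sources the rate is a cube root. The next theorem shows that these exponents cannot be improved, even with known source laws and very few outliers.

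\begin{thm}\label{thm.lower}
Fix $p\ge2$ and $\varepsilon\in(0,1)$. Let each source have a known standardized law, either gamma with shape $\beta_j\ge1$ or Laplace with $\beta_j=2$. There is $c>0$ such that, for all $j$, all $n$ and every estimator $\hat A$,
\[
\sup_{A,\ N:\,P(N\neq0)\le\varepsilon}P\big\{\pi_j(\hat A,A)\ge c\,n^{-1/(2\beta_j-1)}\big\}\ge\frac14 .
\]
\end{thm}

\section{A weighted gradient method}

The estimator of Section~2 is not designed for computation. We now show that, for a small constant $\varepsilon$, a rough solution can be refined to any accuracy in polynomial time. Time is counted in real arithmetic operations, with elementary functions and symmetric eigenproblems allowed.

Suppose that a matrix $V$ and unit vectors $w_1,\dots,w_p$ are available such that, with $\tilde A=VA$ and after relabeling and sign changes,
\begin{equation}
\|\tilde A^\top\tilde A-I_p\|\le\eta,\qquad|\tilde A^\top w_j-e_j|\le\eta\quad(j=1,\dots,p).\label{warm}
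\end{equation}
From disjoint pairs of observations, form $z=V(x-x')/\sqrt2$. For a positive definite $\Gamma$, a batch of such vectors gives
\[
\hat\cL(t)={\rm ave}\big\{\cos(t^\top z)\,e^{-z^\top\Gamma z/2}\big\},\qquad
\hat M(\Gamma)={\rm ave}\Big\{\frac{zz^\top}{(1+z^\top\Gamma z)^2}\Big\}.
\]
The Gaussian weight is of the kind used in $\gamma$-prewhitening. Such weights also appear in Anderson et al.\ (2015) and Diakonikolas et al.\ (2025), and Fourier weights are used for ICA by Goyal, Vempala and Xiao (2014).

Far from the origin, $\hat\cL$ has a ridge of bounded width along each demixing direction. The outliers can move this ridge only by a bounded distance, so the angular error at frequency $r$ is of order $1/r$. The algorithm follows the ridge while doubling $r$. Below, $r_0$ is a large constant and $\delta\in(0,1)$ is the target accuracy.

\medskip\hrule
\begin{enumerate}\itemsep=0pt
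\item Set $\kappa=\sqrt\eta$, $h=\kappa/(2p)$ and $\Gamma=hI_p$.
\item Draw one batch. While $\hat M(\Gamma)$ has a unit eigenvector $u$ with eigenvalue above $4/\kappa$, replace $\Gamma$ by $\Gamma+huu^\top$.
\item For each $j$, and for $r=r_0,2r_0,4r_0,\dots$ up to the first $r\ge p/\delta$:
\begin{itemize}\itemsep=0pt
\item[(i)] Using a fresh batch, let $t$ maximize $\hat\cL$ among the points $\lambda w_j$ with $\lambda\in\{r,r+1/r,r+2/r,\dots\}\cap[r,2r]$.
\item[(ii)] Replace $w_j$ by the unit vector along $t+\nabla\hat\cL(t)/\hat\cL(t)$.
\end{itemize}
\item Output the matrix $\hat A$ whose inverse has rows $w_j^\top V$.
\end{enumerate}
\hrule\medskip

\begin{thm}\label{thm.alg}
Let every source satisfy (B) and
\begin{enumerate}
\item[(C)] $E(S_j^4)\le K$, and $|\varphi_j'(t)|+|\varphi_j''(t)|\le K(1+|t|)^{-\beta_j}$ for all $t$.
\end{enumerate}
There are constants $\eta,r_0,C$, depending only on $K$, with the following property. If $P(N\ne0)\le\eta/2$ and (\ref{warm}) holds, then the algorithm returns $\hat A$ with $\max_j\pi_j(\hat A,A)\le\delta$ with probability at least $0.9$. It uses at most $(p/\delta)^C$ observations and operations.
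\end{thm}

The starting point (\ref{warm}) can be taken from Kothari and Steurer (2017, Theorems~1.2 and~1.4, and Section~5). Their results apply to centered unit-variance sources with bounded eighth moments and a common fourth moment bounded away from $3$, when a small fraction $\varepsilon$ of the sample is replaced. In polynomial time and with high probability, they estimate $AA^\top$ within a factor $1\pm C\varepsilon^{3/4}$ in the Loewner order. For a well-conditioned $A$, they also estimate the column directions within an angle $C\varepsilon^{1/4}$.

Apply the first result to the differences $(x-x')/\sqrt2$, whose sources have half the original excess kurtosis, and let $V$ be the inverse square root of the estimate. Apply the second result to the vectors $z$. This yields (\ref{warm}) once $\varepsilon$ is small enough, and proves the following.

\begin{cor}
In addition to (B) and (C), let $E(e^{|S_j|/K})\le2$, and let the sources have a common fourth moment with $|E(S_j^4)-3|\ge1/K$. There is $\varepsilon_0>0$, depending only on $K$, such that the following holds whenever $P(N\ne0)\le\varepsilon_0$. For every nonsingular $A$ and every $\delta\in(0,1)$, the accuracy $\max_j\pi_j\le\delta$ is attained with probability at least $0.8$, in time polynomial in $p$ and $1/\delta$.
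\end{cor}

Identically distributed uniform, Laplace or gamma sources with shape at least one meet all these conditions.

\section{Conclusions}

Independent additive outliers do not destroy the identifiability of ICA, however frequent they are. Under condition~(A), the only obstacles are sources that can themselves be written as outliers added to a constant or to a Gaussian variable. A minimum divergence estimator is consistent whenever these obstacles are absent, and it attains the optimal exponent for sources that satisfy (B).

Three questions remain. The polynomial-time method needs a small $\varepsilon$, whereas the statistical results hold for every $\varepsilon<1$. The lower bound is for fixed $p$, so neither the logarithm nor the dependence on $p$ in Theorem~\ref{thm.rate} is shown to be necessary. Finally, for smooth sources such as the Student laws we have proved consistency but no rate.

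\begin{center}
\textbf{\Large References}
\end{center}

\begin{description}\itemsep=0pt
\item Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.
\item Belkin, M., Rademacher, L. and Voss, J. (2013). Blind signal separation in the presence of Gaussian noise. arXiv:1211.1716.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM: Probability and Statistics}, 9, 323--375.
\item Chen, P.-W., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S. (2012). Robust independent component analysis via minimum divergence estimation. arXiv:1210.5578.
\item Comon, P. (1994). Independent component analysis, a new concept? {\it Signal Processing}, 36, 287--314.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
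\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. {\it Annals of Statistics}, 16, 552--586.
\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
\item Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. {\it IEEE Signal Processing Letters}, 11, 601--604.
\item Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. {\it Journal of Multivariate Analysis}, 99, 2053--2081.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Annals of Statistics}, 50, 303--323.
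\item Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. arXiv:1306.5825.
\item Hyers, D. H. (1941). On the stability of the linear functional equation. {\it Proceedings of the National Academy of Sciences}, 27, 222--224.
\item Jia, H., Kothari, P. K. and Vempala, S. S. (2023). Beyond moments: robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley.
\item Kalavasis, A., Kothari, P. K., Li, S. and Zampetakis, M. (2026). Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
\item Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. {\it IEEE Transactions on Information Theory}.
\item Kothari, P. K. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
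\item Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. arXiv:1604.06968.
\item Mihoko, M. and Eguchi, S. (2002). Robust blind source separation by $\beta$-divergence. {\it Neural Computation}, 14, 1859--1886.
\item Parthasarathy, K. R. (1967). {\it Probability Measures on Metric Spaces}. Academic Press.
\end{description}

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Proposition~\ref{prop.main}}

For a finite set $\Theta\subset\R$ and $\rho>0$, the Bohr set is
\[
\B_\rho=\{t\in\R:{\rm dist}(\theta t,\mathbb Z)<\rho\ \mbox{ for all }\theta\in\Theta\}.
\]
It is open and symmetric, and $\B_\rho+\B_{\rho'}\subset\B_{\rho+\rho'}$. It meets every sufficiently long interval. Since $\B_{\rho/2}$ contains an interval around zero, $\B_\rho$ therefore occupies a fixed positive proportion of every sufficiently long interval. We call a function $g$ on $\B_\rho$ \textit{$D$-additive} if $|g(x+y)-g(x)-g(y)|\le D$ whenever $x,y,x+y\in\B_\rho$.

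\begin{lem}\label{lem.hyers}
There is $R=R(\Theta,\rho)$ with the following property. If $g$ is $D$-additive on $\B_\rho$ and $|g|\le D$ on $\B_\rho\cap[-R,R]$, then there is a slope $\lambda$ with $|\lambda|\le8D/R$ such that $|g(x)-\lambda x|\le3D$ on $\B_{\rho/3}$.
\end{lem}

\begin{proof}
Choose $R$ so that every $x\in\R$ is within $R/3$ of a point $[x]\in\B_{\rho/3}$, and take $[x]=x$ on $\B_{\rho/3}$. Then $[x]+[y]\in\B_\rho$, and $[x+y]-[x]-[y]\in\B_\rho\cap[-R,R]$. Hence $x\mapsto g([x])$ is $3D$-additive on $\R$. By the theorem of Hyers (1941), it is within $3D$ of an additive function. That function is bounded by $4D$ on $[-R/2,R/2]$, so it is linear with slope at most $8D/R$ in absolute value.
\end{proof}

We also need a uniform form of Wiener's lemma. Let $\psi_c$ be the Fourier transform of a finite measure $\nu$ on $\R^p$ without atoms. The average of $|\psi_c|^2$ over any coordinate box with all sides at least $R$ is at most
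\begin{equation}
\iint\prod_{j=1}^p\min\Big\{1,\frac2{R|x_j-x_j'|}\Big\}\,\nu(dx)\,\nu(dx').\label{wiener}
\end{equation}
This bound does not depend on the position of the box, and it tends to zero as $R\to\infty$ by dominated convergence.

\medskip\noindent\textit{Step 1: the difference equation.}
Take $j=1$ and absorb the shifts into the sources. Let $T$ and $M$ be the sources and the noise of the second representation. After multiplying by $B^{-1}$, we may assume that $B=I_p$. Then $a_1$ has two nonzero entries, say $a_{11}$ and $a_{21}$. With $s=A^\top t$, equality of the laws means
\[
\psi(s)\prod_j\varphi_j(s_j)=\tilde\psi(s)\prod_k\varphi_{T_k}(t_k),
\]
where $\psi$ and $\tilde\psi$ are the characteristic functions of $A^{-1}N$ and $A^{-1}M$.

Put $L_j=-\ln|\varphi_j|$ and $L=L_1$. These functions are even, nonnegative and finite almost everywhere. Let $u=A^\top e_1/a_{11}$ and $u'=A^\top e_2/a_{21}$, so that $u_1=u_1'=1$. Moving $s$ along $u$ changes only $t_1$, and moving it along $u'$ changes only $t_2$. A mixed difference therefore eliminates every $\varphi_{T_k}$:
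\begin{equation}
\sum_j\Delta_{yu_j}\Delta_{zu_j'}L_j(s_j)=\Delta_{yu}\Delta_{zu'}\ln|\psi/\tilde\psi|(s).\label{diff}
\end{equation}
This holds whenever $\psi$, $\tilde\psi$ and $\prod_j\varphi_j$ are nonzero at the four points $s+\{0,yu\}+\{0,zu'\}$.

\medskip\noindent\textit{Step 2: the noise term is usually bounded.}
Split each of the two noise laws into its discrete part and its part without atoms. Let $m_0>0$ be the smaller of the two discrete masses. From each law select finitely many atoms that carry at least $7/8$ of its discrete mass. Let $\Theta$ consist of the numbers $x_j/2\pi$, $x^\top u/2\pi$ and $x^\top u'/2\pi$ for all selected atoms $x$, and let $\rho=1/\{16(p+2)\}$.

If $s\in\B_\rho^p$ and $y,z\in\B_\rho$, then at each of the four points every selected atom has phase within $\pi/8$ of zero. The Fourier transforms of the discrete parts then have real part at least $(\frac78\cos\frac\pi8-\frac18)m_0\ge m_0/2$.

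Let $\nu_R$ be the uniform law on $\B_\rho\cap[-R,R]$. For large $R$, it is at most a constant multiple of the uniform law on $[-R,R]$. Draw $s_j\sim\nu_{R_j}$ independently, with all $R_j\ge R$. By (\ref{wiener}) and Markov's inequality, $|\psi|$ and $|\tilde\psi|$ lie in $[m_0/4,1]$ at all four points with probability at least $1-\omega(R)$. Here $\omega(R)$ decreases to zero and does not depend on $y,z\in\B_\rho$. On this event, almost surely, the sum in (\ref{diff}) is at most $C_0=4\ln(4/m_0)$ in absolute value.

Write $g=\Delta_y\Delta_zL$, which is the first term of that sum. Draw two independent values $s_1\sim\nu_R$ and $s_1'\sim\nu_{R'}$ with $R\ge R'$, and use the same $s_2,\dots,s_p\sim\nu_{R'}$ for both. The other terms cancel, so
\begin{equation}
P\{|g(s_1)-g(s_1')|>2C_0\}\le2\omega(R').\label{two}
\end{equation}
Fix $R_0$ with $\omega(R_0)<1/8$, and let $b(y,z)$ be the smallest median of $g$ under $\nu_{R_0}$. Let $R\ge R_0$. Taking $R'=R$ in (\ref{two}) shows that $g$ is within $2C_0$ of its $\nu_R$-median with $\nu_R$-probability at least $1-4\omega(R)$. Taking $R'=R_0$ shows that this median is within $2C_0$ of $b(y,z)$, since otherwise the left side of (\ref{two}) would be at least $1/4$. Thus, for all $y,z\in\B_\rho$ and $R\ge R_0$,
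\begin{equation}
\nu_R\{s:|\Delta_y\Delta_zL(s)-b(y,z)|>4C_0\}\le4\omega(R).\label{conc}
\end{equation}

\medskip\noindent\textit{Step 3: the form of $b$.}
The function $b$ is symmetric and measurable. It is bounded on bounded sets, because on any bounded interval the measure of $\{L>C\}$ tends to zero as $C\to\infty$.

Let $y,y',y+y',z\in\B_{\rho/2}$. By (\ref{conc}), each of the three terms in
\[
\Delta_{y+y'}\Delta_zL(s)=\Delta_y\Delta_zL(s)+\Delta_{y'}\Delta_zL(s+y)
\]
is within $4C_0$ of the corresponding value of $b$, for all $s\in\B_{\rho/2}$ outside a set of density zero. Such an $s$ exists. Hence $b$ is $12C_0$-additive on $\B_{\rho/2}$ in each argument.

By Lemma~\ref{lem.hyers}, for each $z\in\B_{\rho/2}$ there is $\lambda(z)$ such that $b(y,z)-\lambda(z)y$ is bounded in $y\in\B_{\rho/6}$, and $\lambda$ is bounded on bounded sets. Dividing the approximate additivity in $z$ by $y$ and letting $y\to\infty$ shows that $\lambda$ is exactly additive. The lemma then gives
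\[
\lambda(z)=2vz+\ell(z),
\]
where $v\in\R$, and $\ell$ is additive and bounded on $\B_{\rho/6}$. In particular, $\ell$ is odd and continuous.

On $\B_{\rho/6}\times\B_{\rho/6}$, put
\[
b'(y,z)=b(y,z)-2vyz-y\ell(z)-z\ell(y).
\]
This function is symmetric, bounded on bounded sets, and $12C_0$-additive in each argument. For fixed $z$ it is bounded in $y$, so its slope in either argument is zero. Let $R=R(\Theta,\rho/6)$. The lemma bounds $b'(y,z)$ uniformly over $y\in\B_{\rho/18}$ and $|z|\le R$. Applied once more, to the second argument, it bounds $b'$ uniformly on $\B_{\rho/18}\times\B_{\rho/18}$. With $q(y)=-b(y,-y)$, we conclude that
\begin{equation}
q(y)=2vy^2+2y\ell(y)+O(1),\qquad y\in\B_{\rho/18}.\label{q}
\end{equation}

\medskip\noindent\textit{Step 4: return to $L$.}
Let $R\ge R_*\ge R_0$, and draw $s\sim\nu_{R_*}$ and $y\sim\nu_R$ independently. Apply (\ref{conc}) to the pairs $(y,-y)$ and $(s,-s)$. With probability at least $1-8\omega(R_*)$,
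\begin{align*}
|L(s+y)+L(s-y)-2L(s)-q(y)|&\le4C_0,\\
|L(y+s)+L(y-s)-2L(y)-q(s)|&\le4C_0.
\end{align*}
Since $L$ is even, $2L(y)-q(y)$ is then within $8C_0$ of $2L(s)-q(s)$. The latter is almost surely finite, and its law does not depend on $R$. As $R_*$ is arbitrary,
\begin{equation}
\lim_{C\to\infty}\limsup_{R\to\infty}\nu_R\{|2L-q|>C\}=0.\label{tight}
\end{equation}

Next, $E_0=\{y\in\B_{\rho/18}:y\ge1,\ \ell(y)\le0\}$ has positive lower density. This is clear if $\ell$ vanishes on $\B_{\rho/36}$. Otherwise, choose $y_0\in\B_{\rho/36}$ with $\ell(y_0)<0$. Additivity gives $|\ell|\le\sup|\ell|/k$ on $\B_{\rho/(36k)}$ for every integer $k\ge1$. So $\ell<0$ on $y_0+\B_{\rho/(36k)}$ when $k$ is large, which proves the claim.

By (\ref{tight}), the set $E=E_0\cap\{|2L-q|\le C\}$ has positive lower density for large $C$. On $E$ we have $L(y)=vy^2+y\ell(y)+O(1)$ and $-C|y|\le y\ell(y)\le0$. This is (\ref{decay}), and $L\ge0$ forces $v\ge0$.

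Finally, suppose that every other column of $A$ is proportional to a column of $B=I_p$. Then $u_ju_j'=0$ for $j\ge2$, so the sum in (\ref{diff}) reduces to $g(s_1)$. Step~2 gives $|b|\le C_0$, and (\ref{q}) gives $v=0$. \qed

\subsection{Proofs of Theorem~\ref{thm.id} and Corollary~\ref{cor.cons}}

\noindent\textit{Sufficiency.} Suppose that $a_j$ is not proportional to a column of a competing matrix $B$. By (A), for each $\delta>0$ the set $E$ in (\ref{decay}) contains arbitrarily large $t$ with
\[
\sigma_j^2/2\le-t^{-2}\ln|\varphi_j(t)|\le\sigma_j^2/2+\delta .
\]
Hence $v=\sigma_j^2/2$, and $|\varphi_{U_j}|\ge e^{-C}$ on $E$. By Wiener's lemma, $U_j$ has an atom, so $S_j$ is a contaminated Gaussian.

There is therefore at most one such column. If there were exactly one, Proposition~\ref{prop.main} would give $\sigma_j=0$, and $S_j$ would have an atom. Thus every column of $A$ is proportional to a column of $B$. Since $A$ is nonsingular, this correspondence is a bijection.

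\medskip\noindent\textit{Necessity.} If $S_1$ has an atom at $x$, then $N+a_1(S_1-x)$ has an atom at zero. Use it as the noise, add $a_1x$ to the shift, and replace the first source by zero. The first column can then be changed freely. This argument does not use (A).

Suppose instead that no source has an atom and that $S_1,S_2$ are contaminated Gaussians. Then $\sigma_1,\sigma_2>0$. Move $U_1$ and $U_2$ into the noise in the same way, and rotate $(G_1/\sigma_1,G_2/\sigma_2)$ by $\pi/4$. This changes the first two column directions. \qed

\medskip\noindent\textit{Proof of Corollary~\ref{cor.cons}.} By (\ref{vc}), (\ref{basic}) and the Cram\'er--Wold device, $\hat P$ converges weakly to $P$ almost surely. Fix such an outcome. Write $\hat P$ as the law of $\sum_kb_{nk}T_{nk}+\mu_n+M_n$, with $|b_{nk}|=1$.

If a sequence of convolutions is tight, then each factor is tight after translation (Parthasarathy, 1967, Theorem~III.2.2). We may thus recenter the $T_{nk}$ so that they are tight. The $M_n$ need no recentering, because $P(M_n=0)\ge\alpha$. It follows that $\mu_n$ is bounded.

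Every subsequence now has a further subsequence along which all these objects converge. In the limit, $P$ is the law of $BT+\mu'+M$, where $T$ has independent components, $M$ is independent of $T$, and $P(M=0)\ge\alpha$. If $B$ were singular, $P$ would give positive mass to a hyperplane. This is impossible, because identifiability implies that no $S_j$ has an atom. So the limit is a representation, and $B$ equals $A$ up to the order and scale of its columns. \qed

\subsection{Proof of Theorem~\ref{thm.rate}}

Here constants depend only on $\alpha$ and $K$. We record two consequences of (B). First,
\begin{equation}
|\varphi_j(t)|^2\le(1+ct^2)^{-\beta_j}\qquad(t\in\R).\label{upper}
\end{equation}
For $|t|$ above a large constant $t_0$, this follows from $|\varphi_j(t)|\le C|t|^{-\beta_j}$, which also gives $|\varphi_j(t)|^2\le1/2$. For $|t|\le t_0$, iterating the inequality $1-|\varphi_j(2t)|^2\le4(1-|\varphi_j(t)|^2)$ gives $|\varphi_j(t)|^2\le1-t^2/(8t_0^2)$. This implies (\ref{upper}) when $c$ is small.

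Second, for each $\delta>0$ there is $c_\delta>0$ such that, for every interval $J$ of length one,
\begin{equation}
|\{t\in J:|\tau_j(t)|<c_\delta\}|\le\delta.\label{small}
\end{equation}
Indeed, the exponential polynomials allowed in (B) form a translation invariant family that is compact in $C[0,1]$, and each has finitely many zeros in $[0,1]$.

The next lemma says that outliers cannot hide the singularity of a source.

\begin{lem}\label{lem.sing}
Let $Y=S_j+\xi$, where $S_j$ satisfies (B), $\xi$ is independent of $S_j$, and $P(\xi=0)\ge\alpha$. Let the law of $Y'$ be within $\D$-distance $\eta$ of the law of $Y$. If $C\le r\le c\eta^{-2/(2\beta_j-1)}$, then $|\varphi_{Y'}(t)|\ge cr^{-\beta_j}$ for some $t\in[\alpha r/16,2r]$.
\end{lem}

\begin{proof}
Write $\beta=\beta_j$. Positivity of the Fej\'er kernel gives
\[
\frac1r\int_{-r}^r\Big(1-\frac{|t|}r\Big)\varphi_\xi(t)\,dt\ge\alpha .
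\]
Hence $|\varphi_\xi|\ge\alpha/4$ on a subset of $[0,r]$ of measure at least $\alpha r/4$. By (\ref{small}), $|\tau_j\varphi_\xi|\ge c$ on a subset of $[\alpha r/8,r]$ of measure at least $\alpha r/16$.

Fix a smooth function $k$ that equals one on $[\alpha/8,1]$ and is supported in $[\alpha/16,2]$. Put $\check k(y)=\int k(u)e^{iuy}du$ and
\[
W(x)=\int k(u)\tau_j(ru)\varphi_\xi(ru)e^{-irux}du=\sum_lc_l\,E\,\check k\big(r(\xi+x_l-x)\big).
\]
The second expression gives $\int|W|\le C/r$. The first, with Plancherel's theorem, gives $\int|W|^2\ge c/r$. Thus $|W(x)|\ge c$ for some $x$.

Let $g(y)=\int k(u)u^\beta e^{iuy}du$, which is a Schwartz function, uniformly in $\beta\in[1,K]$. By (B),
\[
r^\beta E\,g(r(Y-x))=W(x)+O(r^{-1/K}),
\]
so $|E\,g(r(Y-x))|\ge cr^{-\beta}$ for large $r$.

The density of $Y$ is at most $K$. For an interval $I$ of length at most $1/r$, it follows that $|P(Y\in I)-P(Y'\in I)|\le2\eta\sqrt{K/r}+\eta^2$. Moreover,
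\[
g(y)=\sum_{m\in\mathbb Z}\Big[g(m)1\{m\le y<m+1\}+\int_m^{m+1}g'(u)1\{u\le y<m+1\}\,du\Big].
\]
Replacing $Y$ by $Y'$ therefore changes $E\,g(r(Y-x))$ by at most $C(\eta r^{-1/2}+\eta^2)$. Since $\beta\ge1$, this is a small multiple of $r^{-\beta}$ in the stated range of $r$. Hence $|\int k(u)u^\beta\varphi_{Y'}(ru)e^{-irux}du|\ge cr^{-\beta}$, and the lemma follows.
\end{proof}

By (\ref{vc}) and (\ref{basic}), it suffices to show that $\D(\hat P,P)\le\eta$ implies $\pi_j\le C\eta^{2/(2\beta_j-1)}$. Since $\pi_j\le1$, we may take $\eta$ below a small constant. Let $\hat\beta_k$ be the exponents of the fitted sources, and put $F=A^{-1}\hat A$ and $H=F^{-1}$. By affine invariance, assume that $A=I_p$ and $\mu=0$.

\medskip\noindent\textit{Step 1: $F$ is well conditioned.} Let $|w|=1$. By (\ref{upper}), $|\varphi_{w^\top X}(t)|^2\le(1+ct^2)^{-1}$ under $P$. Esseen's concentration inequality then gives
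\[
P(w^\top X\in I)\le C|I|\ln(e+1/|I|)
\]
for every bounded interval $I$. Under $\hat P$, Chebyshev's inequality shows that some interval of length $4|F^\top w|$ has probability at least $3\alpha/4$. Its $P$-probability is at least $\alpha/2$, so $|F^\top w|\ge c$. Thus $\|H\|\le C$. Exchanging the two models gives $\|F\|\le C$.

\medskip\noindent\textit{Step 2: matching the sources.} Put $r_j=c\eta^{-2/(2\beta_j-1)}$ and $\hat r_k=c\eta^{-2/(2\hat\beta_k-1)}$. Apply Lemma~\ref{lem.sing} to the $j$-th coordinate, and bound the characteristic function under $\hat P$ by (\ref{upper}). Then do the same with the models exchanged. This gives
\begin{align}
\prod_l(1+cr^2F_{jl}^2)^{\hat\beta_l}&\le Cr^{2\beta_j}\qquad(C\le r\le r_j),\label{F}\\
\prod_i(1+cr^2H_{ki}^2)^{\beta_i}&\le Cr^{2\hat\beta_k}\qquad(C\le r\le\hat r_k).\label{H}
\end{align}
Take logarithms in (\ref{F}). By concavity, $\ln(1+cr^2F_{jl}^2)\ge\min(1,rF_{jl}^2)\ln(1+cr)$. Hence
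\[
\sum_l\min(1,rF_{jl}^2)\le C_1,
\]
with $C_1$ independent of $r$. So at most $C_1$ entries of the $j$-th row exceed $r^{-1/2}$ in absolute value, and the others have norm at most $(C_1/r)^{1/2}$.

Choose $r$ to be a large constant. By Step~1, the small entries contribute at most $1/2$ to $\sum_lF_{jl}H_{lj}=1$. There is therefore an index $k$ with $|F_{jk}H_{kj}|\ge1/(2C_1)$. By Step~1 again, $|F_{jk}|\ge c$ and $|H_{kj}|\ge c$.

\medskip\noindent\textit{Step 3: the error.} For this $k$, take $r=\min(r_j,\hat r_k)$ in (\ref{F}) and (\ref{H}). We obtain
\[
1+cr^2\sum_{l\ne k}F_{jl}^2\le Cr^{2(\beta_j-\hat\beta_k)},\qquad
1+cr^2\sum_{i\ne j}H_{ki}^2\le Cr^{2(\hat\beta_k-\beta_j)}.
\]
Both left sides are at least one, so $r^{|\beta_j-\hat\beta_k|}\le C$ and $\sum_{i\ne j}H_{ki}^2\le C/r^2$. Since $r\ge c\eta^{-2/(2K-1)}$, we have $|\beta_j-\hat\beta_k|\ln(1/\eta)\le C$, and hence $r\ge cr_j$. As $H=\hat A^{-1}A$ and $|H_{kj}|\ge c$, it follows that $\pi_j\le C/r_j$. \qed

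\subsection{Proof of Theorem~\ref{thm.lower}}

We make several models agree at low frequencies, as is done in lower bounds for the location problem (Kotekal and Gao, 2025; Diakonikolas et al., 2026). Constants may depend on $p$, $\varepsilon$ and the source laws.

Take $j=1$, and let $A_\theta S=(S_1+\theta S_2,S_2,\dots,S_p)^\top$. The noise will act only on the first two coordinates, so we work in $\R^2$. There $A_\theta S$ has density $f_\theta$ and characteristic function $\Phi_\theta(t)=\varphi_1(t_1)\varphi_2(t_2+\theta t_1)$. Let $h\in(0,1]$, let $\delta=c_1h$ with $c_1$ small, and let $\theta$ range over $\{0,\delta,\dots,(2p-1)\delta\}$.

We can write $\varphi_2(t)=e^{-ia_0t}(1-ibt)^{-a}(1+ibt)^{-a'}$ with $a\ge1$ and $a'\in\{0,1\}$. Fix a smooth even function $k$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. With $m=\theta t_1k(ht_1)$, put
\[
1+\hat\zeta_\theta(t)=\frac{\varphi_2(t_2)}{\varphi_2(t_2+m)}
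=e^{ia_0m}\Big(1-\frac{ibm}{1-ibt_2}\Big)^a\Big(1+\frac{ibm}{1+ibt_2}\Big)^{a'}.
\]
The function $im$ is the Fourier transform of a real signed measure of total variation $C\theta/h$, and $(1\mp ibt_2)^{-1}$ are characteristic functions. Expanding in power series shows that $\hat\zeta_\theta$ is the Fourier transform of a real signed measure $\zeta_\theta$. This measure has total mass zero and total variation at most $Cc_1$. Also $\zeta_0=0$.

Choose $c_1$ so that $\bar\zeta=\sum_\theta|\zeta_\theta|$ has mass $\varepsilon_1\le\varepsilon/2$. Let $\delta_0$ be the unit mass at zero, and define
\[
\nu=(1-\varepsilon_1)\sum_{l\ge0}\bar\zeta^{*l},\qquad\nu_\theta=\nu*(\delta_0+\zeta_\theta).
\]
Then $\nu_\theta$ has mass one, and $\nu_\theta\ge\nu-\nu*\bar\zeta=(1-\varepsilon_1)\delta_0$. So it is a probability measure.

Let $g$ be the density on $\R^2$ proportional to $(1+|x|)^{-4}$, and put $\lambda=(1-\varepsilon/2)\delta_0+(\varepsilon/2)g$. Give the noise the law $\nu_\theta*\lambda$, which has mass at least $1-\varepsilon$ at zero. The observed densities $q_\theta$ satisfy
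\[
q_0=\nu*\lambda*f_0,\qquad q_\theta-q_0=\nu*\lambda*d_\theta,\qquad d_\theta=f_\theta*(\delta_0+\zeta_\theta)-f_0 .
\]

The Fourier transform of $d_\theta$ is $\Phi_\theta(1+\hat\zeta_\theta)-\Phi_0$, which vanishes for $|t_1|\le1/h$. The derivatives of $\hat\zeta_\theta$ of order at most six are bounded uniformly in $h$. Those of $\Phi_\theta$ are at most $C(1+|t_1|)^{-\beta_1}(1+|t_2+\theta t_1|)^{-1}$. Plancherel's theorem gives
\[
\int d_\theta^2(x)(1+|x|)^{12}dx\le C\int_{1/h}^\infty t^{-2\beta_1}dt\le Ch^{2\beta_1-1}.
\]
Since $g(x-y)\le g(x)(1+|y|)^4$, the Cauchy--Schwarz inequality gives $|g*d_\theta|\le Ch^{\beta_1-1/2}g$. Also $\lambda*f_0\ge cg$. Convolution with $\nu$ does not increase the $\chi^2$-divergence, again by Cauchy--Schwarz. Therefore
\[
\int\frac{(q_\theta-q_0)^2}{q_0}\le\int\frac{(\lambda*d_\theta)^2}{\lambda*f_0}\le Ch^{2\beta_1-1}.
\]
Take $h=c\,n^{-1/(2\beta_1-1)}$ with $c$ small. The law of the sample under each $\theta$ is then within total variation distance $1/4$ of its law under $\theta=0$.

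If a row $w^\top$ of $\hat A^{-1}$ satisfies $\sin\angle(A_\theta^\top w,e_1)<\delta/4$, then $|\theta+w_2/w_1|<\delta/2$. Each row can do this for at most one $\theta$. Hence at most $p$ of the $2p$ events $\{\pi_1(\hat A,A_\theta)<\delta/4\}$ occur together. One of them has probability at most $1/2$ under $q_0$, and so at most $3/4$ under its own $q_\theta$. \qed

\subsection{Proof of Theorem~\ref{thm.alg}}

Here constants depend only on $K$, and $\eta$ is small. After whitening and differencing, the data have the form $Z=AS+N$, where we write $A$ for $\tilde A$. The variables $S_j$ and $N$ are now symmetric, and $P(N\ne0)\le\eta$. The new sources have variance one, bounded fourth moments, and characteristic functions $\chi_j(t)=|\varphi_j(t/\sqrt2)|^2$.

We follow the first source and put $b=2\beta_1$. By (B) and (C), $|\chi_1^{(l)}(t)|\le C(1+|t|)^{-b}$ for $l=0,1,2$. By (B), (\ref{small}) and the Lipschitz continuity of $\tau_1$, every interval of length two in $[C,\infty)$ contains an interval of length $c$ on which $\chi_1(t)\ge ct^{-b}$.

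\medskip\noindent\textit{Step 1: the weight.} Since $\Gamma-hI_p$ is positive semidefinite, $h(u^\top z)^2\le z^\top\Gamma z$. Each update of $\Gamma$ therefore lowers ${\rm ave}\{(1+z^\top\Gamma z)^{-1}\}$ by at least $(h/2)u^\top\hat M(\Gamma)u>1/p$. There are fewer than $p$ updates, and $\tr\,\Gamma\le\kappa$ at the end.

For a random vector $Y$, put $M_Y=E\{YY^\top(1+Y^\top\Gamma Y)^{-2}\}$. The functions $(u^\top z)^2(1+z^\top\Gamma z)^{-2}$ are bounded by $1/h$. Their level sets are given by polynomial inequalities of degree four, and so form a class of Vapnik--Chervonenkis dimension $O(p^4)$. A batch of polynomial size thus ensures $\|M_Z\|\le5/\kappa$ with probability at least $0.99$. Condition on this event.

Fix $N$ and a unit vector $u$, and let $Y=AS$. By Markov's inequality and symmetry, with probability at least $1/4$ both $Y^\top\Gamma Y\le1$ and $(u^\top Y)(u^\top N)\ge0$. In that case $|u^\top Z|\ge|u^\top N|$ and $1+Z^\top\Gamma Z\le3(1+N^\top\Gamma N)$. Consequently
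\begin{equation}
\|M_N\|\le36\|M_Z\|\le C/\kappa.\label{MN}
\end{equation}

\medskip\noindent\textit{Step 2: the bias.} Let $\cL=E\hat\cL$ and $\Phi(t)=\prod_j\chi_j(a_j^\top t)$. Write $s=A^\top t$, and let $s_\perp$ be $s$ without its first coordinate. We claim that, if $r/2\le|s_1|\le3r$, then
\begin{equation}
|\cL(t)-\Phi(t)|+|\nabla\cL(t)-\nabla\Phi(t)|\le C\eta^{1/4}r^{-b}.\label{bias}
\end{equation}
Let $g\sim N(0,\Gamma)$ and $\Psi_x(t)=E[\Phi(t+g)e^{i(t+g)^\top x}]$. Then $\cL(t)=E\,\Psi_N(t)$ and
\[
\nabla\Psi_x(t)=E[\nabla\Phi(t+g)e^{i(t+g)^\top x}]+ix\Psi_x(t).
\]
Differentiation under the expectation over $N$ is justified, because $|z|e^{-z^\top\Gamma z/2}$ is bounded.

The product $\prod_{j\ge2}\chi_j(s_j)$ is the characteristic function of a vector with identity covariance. Its gradient and Hessian therefore have norm at most one. It follows that
\[
\|\nabla^l\Phi(t+g)\|\le Cr^{-b}(1+|g|)^b,\qquad l=0,1,2.
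\]
Since $E|g|^2\le\kappa\le1$ and $g$ is Gaussian, $\Psi_0$ and $\nabla\Psi_0$ are within $C\sqrt\kappa\,r^{-b}$ of $\Phi$ and $\nabla\Phi$.

For $x\ne0$, write $g=\Gamma^{1/2}\xi$ with $\xi$ standard normal, and integrate by parts twice in $\xi$ along the direction $\Gamma^{1/2}x$. Together with the bound obtained without integration by parts, this gives
\[
|\Psi_x(t)|\le Cr^{-b}(1+x^\top\Gamma x)^{-1}.
\]
The event $\{N\ne0\}$ thus contributes to the left side of (\ref{bias}) at most
\[
Cr^{-b}\Big(\eta+\sup_{|u|=1}E\frac{|u^\top N|}{1+N^\top\Gamma N}\Big)\le Cr^{-b}\big(\eta+\sqrt{\eta\|M_N\|}\big).
\]
Now (\ref{MN}) and $\kappa=\sqrt\eta$ prove (\ref{bias}).

The summands of $\hat\cL$ and $\nabla\hat\cL$ are bounded by $1$ and $h^{-1/2}$. Each stage uses a fresh batch and $O(r^2)$ grid points. By Chebyshev's inequality and a union bound, batches of size $(p/\delta)^C$ make the sampling errors at most $\eta r^{-2K}$ at all grid points of all stages, with probability at least $0.99$. On this event, (\ref{bias}) also holds for $\hat\cL$ at these points.

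\medskip\noindent\textit{Step 3: the iteration.} We show by induction that, at the start of the stage with scale $r$,
\begin{equation}
|(A^\top w_1)_\perp|\le c_0/r,\label{inv}
\end{equation}
where $c_0\le1/2$ is a small constant. By (\ref{warm}), this holds at $r=r_0$ if $\eta\le c_0/r_0$.

Given (\ref{inv}), every grid point has $r/2\le|s_1|\le3r$ and $|s_\perp|\le2c_0$. Hence $\prod_{j\ge2}\chi_j(s_j)\ge1-|s_\perp|^2/2\ge1/2$. For large $r_0$, the grid is fine enough that some point has $\chi_1(s_1)\ge cr^{-b}$. By (\ref{bias}), the selected point $t$ also satisfies $\Phi(t)\ge cr^{-b}$, with a smaller $c$, once $\eta$ is small. Therefore
\[
\Big|\frac{\nabla\hat\cL(t)}{\hat\cL(t)}-A\vartheta\Big|\le C\eta^{1/4},\qquad\vartheta_j=\frac{\chi_j'(s_j)}{\chi_j(s_j)},\qquad|\vartheta|\le C.
\]
Symmetry and the bound on the fourth moments give $|\vartheta_j+s_j|\le C|s_j|^3$ for $j\ge2$. Since $\|A^\top A-I_p\|\le\eta$, the point $t'=t+\nabla\hat\cL(t)/\hat\cL(t)$ satisfies
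\[
|(A^\top t')_\perp|\le Cc_0^3+C\eta^{1/4},\qquad|t'|\ge r-C.
\]
These constants do not depend on $c_0$, $r_0$ or $\eta$. Choose $c_0$ small, then $r_0$ large, and then $\eta$ small. The two bounds become $c_0/4$ and $r/2$, which is (\ref{inv}) at scale $2r$.

The same argument applies to every source. After $O(\ln(p/\delta))$ stages, $\sin\angle(A^\top w_j,e_j)\le\delta/p$ for all $j$. The vectors $w_j$ are then linearly independent, and $\max_j\pi_j\le\delta$. \qed

\end{document}
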